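# On the $L^q$ rates of convergence of the maximum likelihood estimator of a bounded $k$-monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao and Wellner showed that the maximum likelihood estimator of a bounded, compactly supported $k$-monotone density converges at the rate $n^{-k/(2k+1)}$ in the Hellinger distance. For fixed $k\ge2$ we determine its rate under every $L^q$ distance, $1\le q<\infty$, in probability and uniformly over the $k$-monotone densities on $(0,\infty)$ with a given bound and support. The rate $n^{-k/(2k+1)}$ persists if and only if $q<2+1/k$. At $q=2+1/k$ it is multiplied by $(\log n)^{(k-1)/(2k+1)}$, and for larger $q$ it becomes $n^{-1/q}$. Matching lower bounds show that no estimator does better.

**Keywords:** maximum likelihood estimator, minimax lower bound, $L^q$ distance, spline projection

**MSC(2000):** 62G07, 62G20, 41A15

## 1 Introduction

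Fix an integer $k\ge2$. By Williamson's theorem [1], the $k$-monotone densities on $(0,\infty)$ are the densities of the form
$$p(x)=\int (y-x)_+^{k-1}\,\nu_p(dy),\qquad \nu_p=\frac{(-1)^k}{(k-1)!}\,p^{(k)}\ge0. \tag{1}$$
More generally, we call a function $f$ on an interval *$k$-convex* if the distribution $\nu_f$, defined in the same way, is non-negative in the interior.

Let $\mathcal D_k(A,B)$ be the class of densities (1) that vanish beyond $A$ and are bounded by $B$. We assume $AB>k$, since otherwise the class has at most one element. Given a sample $X_1,\dots,X_n$ from $p_0\in\mathcal D_k(A,B)$, let $\hat p_n$ be the maximum likelihood estimator (MLE) over all densities (1). Put
$$\beta=\frac{k}{2k+1},\qquad q_*=\frac1\beta=2+\frac1k .$$

Gao and Wellner [2] proved that $h(\hat p_n,p_0)=O_p(n^{-\beta})$, where $h(f,g)=\|\sqrt f-\sqrt g\|_2$. They also proved that their bracketing entropy bound $O(\varepsilon^{-1/k})$ holds under every $L^q$ distance. This raises the question of whether the rate $n^{-\beta}$ holds in every $L^q$ as well. For $q\le2$ it does, by their results. For $q>2$ the Hellinger distance no longer dominates the loss.

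We show that the rate of the MLE over $\mathcal D_k(A,B)$, for $1\le q<\infty$, is
$$\varepsilon_{n,q}=\begin{cases} n^{-k/(2k+1)}, & q<q_*,\\ n^{-k/(2k+1)}(\log n)^{(k-1)/(2k+1)}, & q=q_*,\\ n^{-1/q}, & q>q_*.\end{cases}\tag{2}$$
Theorem 2 gives the lower bound, for all estimators, and Theorem 7 gives the upper bound for the MLE. Both bounds are in probability. No further smoothness of $p_0$ is assumed, nor any condition on how it approaches zero.

The Hellinger bound of [2] was extended, with a logarithmic loss, to unbounded densities and supports by Chan, Ling, Tang and Yam [3]. The pointwise theory in [4, 5] concerns an interior point at which $p_0^{(k)}$ is continuous and non-zero. It rests on estimates for the gaps between the knots of the estimator, which are a serious difficulty for $k\ge3$; see [6]. For $k=1$, Woodroofe and Sun [7] found that the MLE is inconsistent at the origin, and Kulikov and Lopuhaä [8] studied the effect of this on the $L^q$ error. Zhang [9] proved the cube-root rate for isotonic regression when $q<3$. We know of no earlier sharp rate over $\mathcal D_k(A,B)$ with $k\ge2$ and $q>2$.

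A change of rate with $q$ is familiar for smoothness classes [10]. For functions with $k$ derivatives in $L^1$ it occurs at $q=2k+1$. The threshold $2+1/k$ in (2) is caused by the origin, and the two thresholds agree only when $k=1$.

We start from the characterization of the MLE in [11]; see also [2, (27)]. Let $\mathbb F_n$ be the empirical distribution function and $\hat\nu=\nu_{\hat p_n}$. Then
$$H(y):=\int_0^y\frac{(y-x)^{k-1}}{(k-1)!}\Big(dx-\frac{d\mathbb F_n(x)}{\hat p_n(x)}\Big)\ge0\quad\text{for all }y>0,\qquad H=0\ \text{ on }\operatorname{supp}\hat\nu. \tag{3}$$
Both properties survive when $H$ is multiplied by a non-negative function. The multiplier $1/(y+t)$ yields an $L^2$ estimate at distance $t$ from the origin. A smooth cut-off represents $\hat p_n$ locally as a least squares projection, which lets us raise the exponent above 2. Neither step needs information about the knots.

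Let $\mathsf M$ be the uncentred Hardy–Littlewood maximal operator. Building on Shadrin's proof of de Boor's conjecture [12], Passenbrunner and Shadrin [13] proved the following. If $P_S$ is the orthogonal projection of $L^2(I)$ onto the splines of degree $k-1$ with any finite knot set $S$ in a compact interval $I$, then
$$|P_Sg|\le c_k\,\mathsf Mg\quad\text{on } I, \tag{4}$$
where $c_k$ depends only on $k$. Our main tool is a nonlinear form of (4). The idea of carrying Shadrin's theorem over to a constrained projection by piecewise linearity was used by Lebair and Shen [14], for B-spline estimators under the supremum norm.

**Lemma 1.** *Let $\mathcal C$ be the closure in $L^2(I)$ of the $k$-convex functions $f$ with finite $\nu_f$, and let $\Pi$ be the metric projection onto $\mathcal C$. Then every element of $\mathcal C$ is $k$-convex, and*
$$|\Pi g_1-\Pi g_0|\le c_k\,\mathsf M(g_1-g_0)\quad\text{a.e., for all } g_0,g_1\in L^2(I).$$

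*Proof.* The first claim holds because a limit of non-negative distributions is non-negative.

For a finite set $T$ of interior points, let $\mathcal C_T$ consist of the $k$-convex $f$ with $\nu_f$ carried by $T$, and let $\Pi_T$ be the projection onto $\mathcal C_T$. For each $g$ we have $\Pi_Tg=P_Sg$, where $S\subset T$ is the support of $\nu_{\Pi_Tg}$. Fix $x$ and put $g_t=g_0+t(g_1-g_0)$. The function $t\mapsto\Pi_Tg_t(x)$ is continuous, and at each $t$ it equals one of the finitely many affine functions $P_Sg_t(x)$. By (4), their slopes are at most $c_k\mathsf M(g_1-g_0)(x)$ in absolute value. This proves the inequality for $\Pi_T$.

As $T$ runs through the dyadic grids, the cones $\mathcal C_T$ increase and their union is dense in $\mathcal C$. Hence $\Pi_Tg\to\Pi g$ in $L^2$, and the inequality passes to the limit. ∎

By scaling we take $A=1$ in all proofs. Constants $c,C>0$ may change from line to line and never depend on $n$ or $p_0$.

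## 2 Lower bounds

We use Assouad's method on geometrically shrinking intervals, as Birgé [15] did for monotone densities. At the critical exponent the available height is shared among about $\log n$ of these intervals.

**Theorem 2.** *Let $k\ge2$, $AB>k$ and $1\le q<\infty$. There is $c>0$ such that, for all large $n$, every estimator $T_n$ satisfies*
$$\sup_{p_0\in\mathcal D_k(A,B)}\mathbb P_{p_0}\big(\|T_n-p_0\|_q\ge c\,\varepsilon_{n,q}\big)\ge\tfrac18 .$$

*Proof.* Let $a_0=\min(B-k,1/2)$ and $s_l=2^{-l}$. Let $\mathcal L$ be a finite set of positive integers, put $a=a_0/|\mathcal L|$, and suppose that $na^2s_l\ge1$ for $l\in\mathcal L$. With $g(x)=\int_{1/2}^1(y-x)_+^{k-1}dy$, define
$$p_*(x)=(1-\pi)k(1-x)_+^{k-1}+a\sum_{l\in\mathcal L}g(x/s_l),$$
where $\pi\in[0,1/2]$ is chosen to make the integral one.

Fix a non-zero $\varphi\in C_c^\infty(0,1)$ with integral zero. Divide $(s_l/2,s_l)$ into $M_l=\lceil(na^2s_l)^{1/(2k+1)}\rceil$ equal cells. On each cell $Q$, let $\varphi_Q$ be $c_0aM_l^{-k}$ times the affine copy of $\varphi$. For signs $\omega=(\omega_Q)$ put $p_\omega=p_*+\sum_Q\omega_Q\varphi_Q$.

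If $c_0$ is small, then $|\varphi_Q^{(k)}|\le(k-1)!\,as_l^{-k}$. Thus $p_\omega-(1-\pi)k(1-x)_+^{k-1}$ is $k$-convex on $(0,\infty)$. It vanishes beyond 1, so it has the form (1). Since $p_\omega(0)\le k+a_0$, we get $p_\omega\in\mathcal D_k(1,B)$, and $p_\omega\ge2^{-k}$ on $(0,1/2)$.

Changing one sign moves $p_\omega$ by a squared Hellinger distance of at most
$$Cc_0^2a^2s_lM_l^{-2k-1}\le Cc_0^2/n.$$
For small $c_0$, the two laws of the sample are then within $1/2$ in total variation.

Let $\hat\omega_Q$ be the sign for which $p_*+\hat\omega_Q\varphi_Q$ is closer to $T_n$ in $L^q(Q)$. Then
$$\|T_n-p_\omega\|_q^q\ge Y:=\sum_Q1\{\hat\omega_Q\ne\omega_Q\}\|\varphi_Q\|_q^q .$$
Under independent uniform signs, each indicator has mean at least $1/4$. Also
$$Y\le\Delta:=\sum_Q\|\varphi_Q\|_q^q\asymp\sum_{l\in\mathcal L}s_la^q(na^2s_l)^{-q\beta}.$$
Hence $\mathbb P(Y\ge\Delta/8)\ge1/8$. It remains to choose $\mathcal L$.

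For $q<q_*$, take $\mathcal L=\{1\}$, so that $\Delta\asymp n^{-q\beta}$. For $q>q_*$, take $\mathcal L=\{l\}$ with $1\le na_0^2s_l<2$, so that $\Delta\asymp1/n$. For $q=q_*$, every term of the last sum equals $a^{1/k}/n$. The choice $\mathcal L=\{1,\dots,\lfloor\frac12\log_2n\rfloor\}$ is allowed for large $n$, and gives $\Delta\asymp(\log n)^{1-1/k}/n$. In each case $\Delta\asymp\varepsilon_{n,q}^q$. ∎

For the MLE, the slower rate above $q_*$ occurs at every density in the class.

**Proposition 3.** *For $1\le q<\infty$ there is $c>0$ such that every $p_0\in\mathcal D_k(A,B)$ satisfies $\liminf_n\mathbb P(\|\hat p_n-p_0\|_q\ge cn^{-1/q})>0$.*

*Proof.* Let $X_{(1)}$ be the smallest observation. Taking $y=2X_{(1)}$ in (3) gives $\hat p_n(X_{(1)})\ge k2^{-k}/(nX_{(1)})$. Put $c_1=k2^{-k}/(2B)$. If $c_1/2\le nX_{(1)}\le c_1$, then $\hat p_n-p_0\ge B$ on $(0,c_1/(2n))$. This event has positive limiting probability, because $nX_{(1)}$ is asymptotically exponential. ∎

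## 3 Under $L^r$ distances on one interval

For functions on $(0,1]$ put
$$\|z\|_{(k)}=\|z\|_1+|z^{(k)}|(0,1),$$
the last term being the total variation of a measure. Up to a constant, this norm dominates the supremum norms of $z,\dots,z^{(k-1)}$. Consequently $\|z_1z_2\|_{(k)}\le C\|z_1\|_{(k)}\|z_2\|_{(k)}$, and $\|1/f\|_{(k)}$ is bounded in terms of $\|f\|_{(k)}$ and $\inf f>0$.

A function on an interval $J$ is *transferred* to $(0,1]$ by the increasing affine change of variable. This multiplies the mass of $\nu_f$ by $|J|^{k-1}$.

### 3.1 The empirical process

Let $P_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $k$ on each half-open dyadic cell of length $2^{-j}$. For a finite signed measure $\xi$, define $P_j\xi$ by $\int zP_j\xi\,dx=\int P_jz\,d\xi$. Given $m>4$ and $N\ge1$, put $\sigma_j=(2^j/N)^{1/2}$ and
$$\Xi=1+\sqrt N\sup_y|\xi(0,y]|+\sup_{j\ge0}\frac{\|P_j\xi\|_m}{\sigma_j+\sigma_j^2}. \tag{5}$$
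Let $F_0$ be the distribution function of $p_0$, and let $\xi_n$ be the signed measure $d(\mathbb F_n-F_0)$.

**Lemma 4.** *Let $J$ be a non-random interval on which $p_0\le\Lambda\eta$, and suppose that $N=n\eta|J|\ge1$. Let $\xi$ be the image on $(0,1]$ of the restriction of $\xi_n/(\eta|J|)$ to $J$. Then $\mathbb E\,\Xi^v\le C(k,m,\Lambda,v)$ for every $v\ge1$.*

*Proof.* Since $\Xi$ increases with $m$, it suffices to take $v=m$. The number of observations in $J$ is binomial with mean at most $\Lambda N$. So the second term of (5) has bounded moments, by symmetrization and the inequalities of Lévy and Khintchine.

Let $2^j\le N$. For a cell $Q$ of level $j$ and $0\le d<k$, let $\phi_{Q,d}$ be the Legendre polynomial of degree $d$ on $Q$, with supremum norm one and extended by zero. Regarding it as a function on $J$, set
$$Z_{Q,d}=\sigma_j\sum_{i=1}^n\big(\phi_{Q,d}(X_i)-\mathbb E\phi_{Q,d}(X_i)\big),\qquad Y_j=2^{-j}\sum_{Q,d}|Z_{Q,d}|^m .$$
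Then $\|P_j\xi\|_m^m\le C\sigma_j^mY_j$. The expected count in $Q$ is at most $\Lambda\sigma_j^{-2}$, and $\sigma_j\le1$. Rosenthal's inequality therefore bounds every moment of $Z_{Q,d}$.

Let a superscript $(i)$ mean that the term $\phi_{Q,d}(X_i)$ is deleted. Then
$$|Y_j-Y_j^{(i)}|\le C2^{-j}\sigma_j\sum_{Q,d}1\{X_i\in Q\}\big(1+|Z^{(i)}_{Q,d}|\big)^{m-1}.$$
As $Z^{(i)}_{Q,d}$ is independent of $X_i$, the Efron–Stein inequality gives $\operatorname{Var}Y_j\le C4^{-j}\sigma_j^2N=C2^{-j}$. Summing the standard deviations, we get $\mathbb E\max_{2^j\le N}Y_j\le C$.

Finally, let $j>j_*=\lfloor\log_2N\rfloor$. On a cell $Q$ of level $j_*$,
$$|P_j\xi|\le C2^j|\xi|(Q)\le C\sigma_j^2\big(|Z_{Q,0}|+2\Lambda\big).$$
Thus $\|P_j\xi\|_m^m\le C\sigma_j^{2m}(1+Y_{j_*})$, which completes the proof. ∎

The rest of this section is deterministic. For $a\ge0$ define
$$\alpha(a,N)=N^{-1/2}+a^{1/(2k+1)}N^{-\beta},\qquad \tau=k(1-2/m)-1/2 .$$

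**Lemma 5.** *Let $\alpha=\alpha(a,N)$ and $j_0=\lceil\log_2(N\alpha^2)\rceil$. Let $i\ge0$ be an integer with $2^{i/2}\alpha\le\Lambda$. Suppose that $\|z\|_2\le\rho$ and $\|z\|_{(k)}\le a+\rho$. Then, with $C=C(k,m,\Lambda)$,*
$$\|P_{j_0+i}\xi\|_m\le C\,\Xi\,2^{i/2}\alpha,\qquad \Big|\int z\,(d\xi-P_{j_0+i}\xi\,dx)\Big|\le C\,\Xi\,2^{-\tau i}\alpha(\alpha+\rho). \tag{6}$$
*In particular,*
$$\Big|\int z\,d\xi\Big|\le C\,\Xi\,\alpha(\alpha+\rho). \tag{7}$$

*Proof.* We have $j_0\ge0$, $\sigma_{j_0}\le\sqrt2\,\alpha$ and $2^{-kj_0}a\le\alpha$. For $j=j_0+i'$ with $i'\ge i$, definition (5) gives
$$\|P_j\xi\|_m\le C\,\Xi\,2^{i/2}\alpha\,2^{i'-i}.$$
This includes the first bound in (6).

For $i'>i$ put $z_j=(P_j-P_{j-1})z$. Then $\|z_j\|_2\le\rho$. Taylor's formula on each cell gives
$$\|z_j\|_1\le C2^{-kj}\|z\|_{(k)}\le C2^{-ki'}(\alpha+\rho).$$
By Hölder's inequality, $\|z_j\|_{m/(m-1)}\le C2^{-k(1-2/m)i'}(\alpha+\rho)$.

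Since $P_jz\to z$ uniformly, the integral in (6) equals $\sum_{j>j_0+i}\int z_jP_j\xi\,dx$. The bounds above give a convergent geometric series, because $k(1-2/m)>1$, and (6) follows. Taking $i=0$ gives (7). ∎

### 3.2 A reverse Hölder inequality

**Lemma 6.** *Let $2<r<2k+1$, let $m$ be large enough in terms of $k$ and $r$, and let $J'$ be a compact subinterval of $(0,1)$. Let $f,g$ be $k$-convex, with $\|f\|_{(k)},\|g\|_{(k)}\le\Lambda$ and $f\ge1/\Lambda$. Put $u=f-g$ and $a=\nu_f(0,1)$. Suppose that a continuous function $H\ge0$ vanishes $\nu_f$-a.e. and satisfies*
$$H^{(k)}=(u\,dx-d\xi)/f\quad\text{on }(0,1).$$
*Then, with $C=C(k,r,m,\Lambda,J')$,*
$$\|u\|_{L^r(J')}\le C\Theta,\qquad\text{where }\ \Theta=\|u\|_1+\|H\|_\infty+\Xi\,\alpha(a,N).$$

*Proof.* Since $r<2k+1$, we can choose $\kappa>1/2$ and then $m$ so that
$$\tau+2\kappa>r\kappa,\qquad m(\kappa-1/2)>r\kappa. \tag{8}$$
Write $\alpha=\alpha(a,N)$. The function $y\mapsto\int_0^y(u\,dx-d\xi)/f$ is bounded by $C\Theta$, by (5) and integration by parts. Its $(k-1)$-fold primitive differs from $H$ by a polynomial of degree less than $k$, and this polynomial is also bounded by $C\Theta$. Hence $\|H^{(j)}\|_\infty\le C\Theta$ for $0\le j<k$.

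*Step 1. Localization.* Let $I\subset[0,1]$ be a closed interval of length $\ell$, and write $\lambda I$ for the concentric interval of length $\lambda\ell$. The symbol $C_\ell$ stands for $C\ell^{-D}$, with $C$ and $D$ independent of $I$.

Take a smooth $0\le\psi\le1$, scaled from a fixed function, that equals one on $\frac12I$ and is supported in $\frac34I$. Let $f_I$ be the value of $f$ at the centre of $I$, and put $v=f_I\psi/f$. By Leibniz's rule,
$$f_I(\psi H)^{(k)}=v\,(u\,dx-d\xi)+R\,dx,\qquad |R|\le C_\ell\Theta .$$
For every $k$-convex $\tilde f$ on $I$, integration by parts gives
$$\int(f-\tilde f)\,\big[v\,(u\,dx-d\xi)+R\,dx\big]=-(k-1)!\,f_I\int\psi H\,d\nu_{\tilde f}\le0. \tag{9}$$

*Step 2. Comparison with a projection.* Let $i\ge0$ satisfy $2^{i/2}\alpha\le\|u\|_\infty$, and note that $\|u\|_\infty\le C$. Put $j=j_0+i$, $\zeta=(1-v)u-R$, and
$$f_j=\Pi\big(f-v(u-P_j\xi)-R\big)=\Pi\big(g+\zeta+vP_j\xi\big),$$
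where $\Pi$ is the projection of Lemma 1 on $I$. Since $\Pi g=g$, that lemma gives
$$|f_j-g|\le c_k\mathsf M\zeta+c_k\mathsf M(vP_j\xi). \tag{10}$$

Let $z=f-f_j$ and $\rho=\|z\|_{L^2(I)}$. As $f\in\mathcal C$, the variational inequality of the projection gives $\rho^2\le\int z\,[v(u-P_j\xi)+R]\,dx$. Combining this with (9) for $\tilde f=f_j$, we obtain
$$\rho^2\le\int vz\,(d\xi-P_j\xi\,dx).$$
Test $\nu_{f_j}-\nu_f$ against a smooth bump that equals one on $\frac34I$ and is supported inside $I$. This shows that $\nu_{f_j}(\frac34I)\le a+C_\ell\rho$. Hence $\|vz\|_{(k)}\le C_\ell(a+\rho)$, and also $\|vz\|_2\le C\rho$. Now (6) gives $\rho^2\le C_\ell\,\Xi\,2^{-\tau i}\alpha(\alpha+\rho)$, so
$$\|f-f_j\|_{L^2(I)}^2\le C_\ell\,2^{-\tau i}(\Xi\alpha)^2. \tag{11}$$

*Step 3. The distribution of $u$.* On $I$ put $W=(|u|-c_k\mathsf M\zeta)_+$, which does not depend on $i$. By (10), $W\le|f-f_j|+c_k\mathsf M(vP_j\xi)$. Apply Markov's inequality to both terms, using (11), (6) and the maximal theorem in $L^m$:
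$$\big|\{W>2^{\kappa i}\Xi\alpha\}\big|\le C_\ell\big(2^{-(\tau+2\kappa)i}+2^{-m(\kappa-1/2)i}\big).$$
If $2^{i/2}\alpha>\|u\|_\infty$, the set on the left is empty. The bound therefore holds for all $i\ge0$, and (8) yields $\|W\|_{L^r(I)}\le C_\ell\,\Xi\alpha$.

Since $f$ is Lipschitz, $|1-v|\le C\ell$ on $\frac12I$. So on $\frac14I$ we have $\mathsf M\zeta\le C\ell\,\mathsf M(u1_{\frac12I})+C_\ell\Theta$. The maximal theorem in $L^r$ now gives
$$\|u\|_{L^r(\frac14I)}\le C_0\,\ell\,\|u\|_{L^r(\frac12I)}+C\ell^{-D}\Theta. \tag{12}$$

*Step 4. Absorption.* We use Simon's argument [16]. Let $S$ be the supremum of $|I|^D\|u\|_{L^r(\frac14I)}$ over intervals $I\subset[0,1]$ with $|I|\le\ell_0$. It is finite because $u$ is bounded. The interval $\frac12I$ is the union of four intervals $\frac14I'$ with $I'\subset I$ and $|I'|=|I|/2$. Hence (12) implies
$$S\le2^{D+2}C_0\ell_0S+C\Theta.$$
A small fixed $\ell_0$ gives $S\le C\Theta$. Finally, $J'$ is covered by a bounded number of intervals $\frac14I$ of a fixed small length. ∎

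## 4 Rates of convergence for the maximum likelihood estimator

**Theorem 7.** *Let $k\ge2$, $AB>k$ and $1\le q<\infty$. Then, uniformly in $p_0\in\mathcal D_k(A,B)$,*
$$\|\hat p_n-p_0\|_q=O_p(\varepsilon_{n,q}).$$
*At the critical exponent we have, again uniformly,*
$$n\,\|\hat p_n-p_0\|_{q_*}^{q_*}=O_p\Big(1+\int_{1/n}^A|xp_0'(x)|^{1/k}\,\frac{dx}x\Big). \tag{13}$$

The proof occupies the rest of this section. Write
$$\hat p=\hat p_n,\qquad u=\hat p-p_0,\qquad \nu_0=\nu_{p_0},\qquad \nu=\hat\nu-\nu_0,\qquad \delta=n^{-\beta}.$$

The function $y\mapsto y^{-k}(y-x)^{k-1}$ decreases strictly for $y>kx$. So (3) shows that $\hat p$ vanishes beyond $k\max_iX_i\le k$. For $K\ge B$, let $\Omega_n$ be the event
$$\hat p(0)\le K,\qquad h(\hat p,p_0)\le K\delta,\qquad \|\mathbb F_n-F_0\|_\infty\le K\delta .$$
For large $K$ and $n$, its probability is as close to one as we wish, uniformly in $p_0$. Indeed, Proposition 6 of [2] and Daniels' inequality give $\mathbb P(\hat p(0)>K_1)\le kB/K_1$. By Theorem 2 of [2], the $k$-monotone densities on $[0,k]$ bounded by $K_1$ have Hellinger bracketing entropy $O(\varepsilon^{-1/k})$. The likelihood ratio inequality of Wong and Shen [17, Theorem 1], whose constants are universal, then gives the Hellinger bound. The third condition follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

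From now on we work on $\Omega_n$, with $n$ large, and constants may depend on $K$. For a random $Y\ge0$ and a non-random $y>0$, write $Y\preceq y$ if
$$\mathbb E[1_{\Omega_n}Y^v]\le C_vy^v\quad\text{for every } v\ge1,$$
with $C_v$ independent of $n$, $p_0$ and any running index. Such bounds can be summed over any number of terms, multiplied in pairs, and raised to fixed positive powers. By Markov's inequality, it suffices to prove the theorem with $\preceq$ in place of $O_p$.

Put $b=1/(4B)$. Since $1\le Bx+p_0(x)$, we have $p_0(2b)\ge1/2$. On $\Omega_n$ we have $\|u\|_1+\|u\|_2\le C\delta$. By convexity, $u$ is Lipschitz on $[b/2,\infty)$ with a bounded constant. Therefore
$$\sup_{x\ge b/2}|u(x)|\le C\delta^{2/3},\qquad \tfrac14\le\hat p\le K\ \text{ on }[0,2b]. \tag{14}$$

Where $\hat p>0$, (3) gives $H^{(k)}=(u\,dx-d\xi_n)/\hat p$. By (1) and Minkowski's inequality, $p_0^{1/(k-1)}$ and $\hat p^{1/(k-1)}$ are convex. If $\hat p(y)>0$, it follows that $x\mapsto(y-x)^{k-1}/\hat p(x)$ is unimodal on $[0,y]$. Integration by parts then gives
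$$H(y)\le C\sup_{x\le y}\frac{(y-x)^{k-1}}{\hat p(x)}\ \Big(\int_0^y|u|+\sup_{x\le y}|\xi_n(0,x]|\Big). \tag{15}$$

We shall apply Lemma 6 to the transfers from an interval $J$ of $\hat p/\eta$, $p_0/\eta$ and $|J|^{-k}H$, with $\xi$ as in Lemma 4. When the first two satisfy the bounds of Lemma 6 for a fixed $\Lambda$, and $J'\subset J$ has a fixed relative position, the result is
$$\Big(\frac1{|J|}\int_{J'}|u|^r\Big)^{1/r}\le C\Big[\frac1{|J|}\int_J|u|+\frac{\eta}{|J|^k}\sup_JH+\eta\,\Xi\,\alpha\Big(\frac{|J|^{k-1}\hat\nu(J)}\eta,\ n\eta|J|\Big)\Big]. \tag{16}$$

### 4.1 Near the origin

Let $t_l=2^{-l}b$, $I_l=(t_l,2t_l]$ and $N_l=nt_l$. Let $L$ be the last index with $N_L\ge1$. For $0\le l\le L$ put
$$e_l=\Big(\frac1{t_l}\int_{I_l}u^2\Big)^{1/2},\qquad a_l=\int_{I_l}y^{k-1}\,d(\hat\nu+\nu_0)\le2K,\qquad \alpha_l=\alpha(a_l,N_l).$$

Let $\gamma=1/(8k+4)$. Call a non-random sequence $\theta_0,\dots,\theta_L$ *admissible* if $\theta_0,\theta_L\ge1$ and $2^{-\gamma}\le\theta_{l+1}/\theta_l\le2^\gamma$. For such a sequence, the numbers $\omega_l=\theta_lN_l^{-\beta}$ satisfy
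$$1<2^{\beta-\gamma}\le\omega_{l+1}/\omega_l\le2^{1/2-\gamma},\qquad \omega_l\ge c\,(\delta+N_l^{-1/2}). \tag{17}$$

**Lemma 8.** *If $\theta$ is admissible and $\alpha_l\preceq\omega_l$ for $0\le l\le L$, then $e_l\preceq\omega_l$ for $0\le l\le L$.*

*Proof.* For $0<t\le b$ define
$$U(x)=\int\frac{(y-x)_+^k}{k(y+t)}\,\nu(dy),\qquad V(x)=-U'(x)=\int\frac{(y-x)_+^{k-1}}{y+t}\,\nu(dy),$$
and let $\mathcal E_t=\int_0^\infty(x+t)V^2dx$. Both $U$ and $V$ vanish beyond $k$, and $|V|\le2K/t$. Writing $y+t=(y-x)+(x+t)$, we find
$$u=kU+(x+t)V. \tag{18}$$
The weight $w(x)=1/\hat p(\min(x,b))$ is non-decreasing. Hence
$$\int uVw\,dx=\int(x+t)V^2w\,dx+\frac k2\Big(U(0)^2w(0)+\int U^2dw\Big)\ge\frac{\mathcal E_t}K. \tag{19}$$

Fix a smooth $0\le\psi\le1$ that equals one on $[0,b]$ and zero beyond $2b$. Then
$$(\psi H)^{(k)}=\frac{\psi}{\hat p}\,(u\,dx-d\xi_n)+R\,dx,$$
where $R$ is supported in $[b,2b]$. Moreover $|R|\le C\delta$, because $H^{(k-1)}(y)=\int_0^y(u\,dx-d\xi_n)/\hat p$ is $O(\delta)$ on $[0,2b]$. By Fubini's theorem and (3), the integral of $V$ against $(\psi H)^{(k)}$ equals
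$$(k-1)!\int\frac{\psi(y)H(y)}{y+t}\,\nu(dy)\le0 .$$
The function $w-\psi/\hat p$ is bounded and vanishes on $[0,b]$, and $\|V\|_{L^2(b,\infty)}^2\le\mathcal E_t/b$. Together with (19), this gives
$$\frac{\mathcal E_t}K\le\int\frac{\psi V}{\hat p}\,d\xi_n+C\delta\,\mathcal E_t^{1/2}. \tag{20}$$

We split the integral in (20). The part over $(0,t_L]$ is at most $Ct^{-1}|\xi_n|(0,t_L]$, which is $\preceq1/(nt)$.

For $0\le j\le L$, put $\rho_j=(t_j+t)(t_j^{-1}\int_{I_j}V^2)^{1/2}$, and let $z$ be the transfer of $(t_j+t)\psi V/\hat p$ from $I_j$. By (1) and (14), the transfer of $\psi/\hat p$ is bounded in the norm $\|\cdot\|_{(k)}$. Thus $\|z\|_2\le C\rho_j$ and $\|z\|_{(k)}\le C(a_j+\rho_j)$. Let $\Xi_j$ be the variable of Lemma 4 for $J=I_j$ and $\eta=1$. By (7),
$$\Big|\int_{I_j}\frac{\psi V}{\hat p}\,d\xi_n\Big|\le C\frac{t_j}{t_j+t}\,\Xi_j\,\alpha_j(\alpha_j+\rho_j).$$
Since $\sum_j\frac{t_j}{t_j+t}\rho_j^2\le\mathcal E_t$, Young's inequality absorbs the terms containing $\rho_j$ and $\mathcal E_t^{1/2}$ into the left side of (20). For $t=t_l$, using (17), we get
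$$\mathcal E_{t_l}\preceq\delta^2+N_l^{-1}+\sum_{j\le l}\omega_j^2+\sum_{j>l}2^{l-j}\omega_j^2\le C\omega_l^2 .$$

Let $l\ge1$ and $t=t_l$. On $I_l\cup I_{l-1}=(t,4t]$, the oscillation of $U$ and the root mean square of $(x+t)V$ are both at most $C\mathcal E_t^{1/2}$. So (18) gives $e_l\le e_{l-1}+C\mathcal E_{t_l}^{1/2}$. Since $e_0\le C\delta$, summing and using (17) proves the lemma. ∎

We use the lemma twice. As $a_l\le2K$, we may first take $\theta\equiv1$, which gives $e_l\preceq N_l^{-\beta}$.

This improves the bound on $a_l$. For $0<l<L$, let
$$I_l^*=I_{l-1}\cup I_l\cup I_{l+1},\qquad d_l=\int_{I_l^*}y^{k-1}d\nu_0,$$
and put $d_0=d_L=1$. Take $\varphi(y)=y^{k-1}\chi(y/t_l)$, where $0\le\chi\le1$ is a fixed smooth function that equals one on $[1,2]$ and is supported in $(1/2,4)$. Then for $0<l<L$,
$$a_l\le2d_l+\int\varphi\,d\nu=2d_l+\frac1{(k-1)!}\int\varphi^{(k)}u\,dx\le2d_l+C(e_{l-1}+e_l+e_{l+1}).$$
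Thus $a_l\preceq d_l+N_l^{-\beta}$ for all $0\le l\le L$. Now set
$$\theta_l=\max_{0\le j\le L}2^{-\gamma|l-j|}\big(d_j+N_j^{-\beta}\big)^{1/(2k+1)}.$$
This sequence is admissible and bounded. Since $\alpha(a,N)\le2N^{-\beta}(a+N^{-1/2})^{1/(2k+1)}$, we have $\alpha_l\preceq\omega_l$. Lemma 8 gives $e_l\preceq\omega_l$.

By (1), $d_j\le Cx|p_0'(x)|$ for almost every $x\in I_{j+3}$ when $0<j<L$. Also $d_j\le C$ for all $j$, and $q_*/(2k+1)=1/k$. Hence
$$\sum_{l=0}^L\theta_l^{q_*}\le C+C\sum_{j=0}^Ld_j^{1/k}\le C\Big(1+\int_{1/n}^1|xp_0'(x)|^{1/k}\frac{dx}x\Big). \tag{21}$$

Next we raise the exponent. For $0<l<L$, apply (16) with $J=I_l^*$, $J'=I_l$ and $\eta=1$. Its hypotheses hold by (1) and (14), and its first and third terms are $\preceq\omega_l$. For the second term, (17) and Lemma 4 on $(0,4t_l]$ give
$$\int_0^{4t_l}|u|\le Kt_L+\sum_{j=l-1}^Lt_je_j\preceq t_l\omega_l,\qquad \sup_{x\le4t_l}|\xi_n(0,x]|\preceq t_lN_l^{-1/2}\le Ct_l\omega_l .$$
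So $\sup_JH\preceq t_l^k\omega_l$ by (15). Using Hölder's inequality for exponents up to 2, we conclude that
$$\int_{I_l}|u|^q\preceq t_l\omega_l^q\qquad\text{for } 1\le q<2k+1,\quad 0<l<L. \tag{22}$$
The interval $(0,2t_L]$ contributes at most $C/n$. Summing over $l$, we obtain
$$\int_0^b|u|^q\preceq\frac1n\Big(1+\sum_{l=0}^L\theta_l^q\,N_l^{1-q\beta}\Big)\qquad\text{for } 1\le q<2k+1. \tag{23}$$

### 4.2 Away from the origin

Here the difficulty is that $1/\hat p$ is unbounded near the end of the support. The local $L^r$ bound deteriorates there, but the Hellinger bound gives a better $L^2$ bound, and we interpolate between the two.

**Lemma 9.** $\displaystyle\int_b^\infty|u|^{5/2}\preceq\delta^{5/2}$.

*Proof.* On the part of $[b,\infty)$ where $p_0<\delta^{1/2}$, (14) gives $p_0+\hat p\le C\delta^{1/2}$. The integral of $|u|^{5/2}$ over that part is therefore at most $C\delta^{1/2}h^2(\hat p,p_0)\le C\delta^{5/2}$.

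Now fix $y\ge b$ with $\eta=p_0(y)\ge\delta^{1/2}$. Let $s=p_0^{1/(k-1)}$, and let $\ell=\ell(y)$ be the largest number in $(0,b/2]$ with $s(y-\ell)\le2s(y)$. As $s$ is Lipschitz on $[b/2,\infty)$, we have $\ell\ge cs(y)\ge c\eta$. Put
$$J=(y-\ell/4,\,y+\ell/4],\qquad J'=[y-\ell/8,\,y+\ell/8].$$

By convexity, $\frac34s(y)\le s\le2s(y)$ on $[y-\ell,y+\ell/4]$. By (14), $\hat p\asymp p_0$ on $[0,y+\ell/4]$. Evaluating (1) at $y-\ell$ shows that $\ell^{k-1}(\hat\nu+\nu_0)(J)\le C\eta$. Also $n\eta|J|\ge cn\delta\ge1$. Thus (16) applies. Its first term is at most $C\delta/\ell$, and its third is $\preceq\eta(n\eta\ell)^{-\beta}\le C\delta/\ell$.

For the second term, we claim that $s(x)\ge c\,s(y)(y-x)/\ell$ for $0\le x\le y$. If $x\ge y-\ell$ or $\ell=b/2$, this follows from monotonicity and $y\le1$. Otherwise $s(y-\ell)=2s(y)$, and it follows from convexity. Consequently
$$\frac{(y'-x)^{k-1}}{\hat p(x)}\le C\frac{\ell^{k-1}}\eta\qquad\text{for } y'\in J,\ 0\le x\le y' .$$
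By (15), the second term of (16) is also at most $C\delta/\ell$. Hence
$$\int_{J'}|u|^r\preceq\ell^{1-r}\delta^r\le C\eta^{1-r}\delta^r\qquad\text{for } 2<r<2k+1. \tag{24}$$
The Hellinger bound gives $\int_{J'}u^2\le C\eta\delta^2$. Since $k\ge2$, we may take $r=9/2$ in (24). Then
$$\int_{J'}|u|^{5/2}\le\Big(\int_{J'}u^2\Big)^{4/5}\Big(\int_{J'}|u|^{9/2}\Big)^{1/5}\preceq\eta^{1/10}\delta^{5/2}. \tag{25}$$

It remains to count intervals. For $i\ge0$ let
$$S_i=\{y\ge b:\ p_0(y)\ge\delta^{1/2},\ \ 2^{-i-1}<s(y)/s(b)\le2^{-i}\}.$$
If this interval is non-empty, let $x_i$ be its left endpoint. For $y\in S_i$ we have $\ell(y)\ge\min(b/2,y-x_i)$ and $\ell(y)\ge c2^{-i}$. So $\ell(y)\ge c(y-x_i+2^{-i})$. Starting from $x_i$ and stepping from $y$ to $y+\ell(y)/8$, we cover $S_i$ by at most $C(i+1)$ non-random intervals $J'$. Each of them has $\eta\le C2^{-i}$. The lemma follows from (25), because $\sum_i(i+1)2^{-i/10}<\infty$. ∎

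### 4.3 Proof of Theorem 7

Recall that $q_*\le5/2$, and that $u$ is bounded and supported in $[0,k]$. Lemma 9 gives $\int_b^\infty|u|^q\preceq\delta^q$ for $q\le q_*$. For $q\ge q_*$ it then gives $\int_b^\infty|u|^q\preceq\delta^{q_*}=1/n$.

On $(0,b]$ we use (23), in which the $\theta_l$ are bounded.

If $q<q_*$, the sum is of the order of its term $l=0$ at most, so $\int_0^b|u|^q\preceq n^{-q\beta}$.

If $q_*<q\le3$, the sum is bounded, so $\int_0^b|u|^q\preceq1/n$. The same bound holds for $q>3$, because $|u|\le K$.

If $q=q_*$, then (23) and (21) give (13). By Hölder's inequality,
$$\int_{1/n}^1|xp_0'(x)|^{1/k}\frac{dx}x\le\Big(\int_0^1|p_0'|\Big)^{1/k}(\log n)^{1-1/k}\le B^{1/k}(\log n)^{1-1/k}.$$
Raising to the power $1/q_*$ gives the middle line of (2). ∎

**Remark 10.** By convexity, $x|p_0'(x)|\le p_0(0)-p_0(x)$. So (13) shows that the logarithm disappears at any fixed $p_0\in\mathcal D_k(A,B)$ that is Hölder continuous at zero. By Theorem 2, it cannot be removed uniformly over the class.

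**Remark 11.** Fix $x_0,\eta>0$. For large $n$, the set $\{x\ge x_0:p_0(x)\ge\eta\}$ is covered by a bounded number of the intervals in (22) and (24). On that set the MLE therefore has the rate $n^{-k/(2k+1)}$ in $L^q$ for every $q<2k+1$, in probability and uniformly over $\mathcal D_k(A,B)$.
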